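# For a Few Audits More: Tight Regret Bounds for Safe Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safe online classification, a learner either pays to test a patient or predicts the label. With probability $1-\delta$, its misclassification rate must stay below $\alpha$ at all times. Baharav, Dragazis and Pacchiano (2025) achieve this under a logistic model with $\widetilde O(\sqrt T)$ more tests than an oracle. Their learner never observes the mistakes that it must control. We determine how far their bound can be improved when the learner is told its cumulative number of mistakes $k$ times. The optimal number of excess tests is $\widetilde\Theta(T^{1/(k+2)})$ on every instance satisfying their assumptions. Thus $\sqrt T$ is optimal in their model, yet one extra integer of feedback gives $T^{1/3}$. If safety must also hold when the logistic model is wrong, the optimum is $\widetilde\Theta(T^{2/(k+3)})$. At the point where the oracle stops testing, it is $\widetilde\Theta(T^{1/(2-2^{-k-1})})$. For $\delta\le 1/T$, our bounds match in $T$, $\delta$ and $k$ up to constant factors.

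## 1 INTRODUCTION

A screening system that releases patients untested does not learn which of its decisions were wrong, but it may still be accountable for their number. Baharav, Dragazis and Pacchiano (2025) formalized this problem. Patients arrive one at a time, their disease status follows an unknown logistic model, and the learner tests or predicts. Their algorithm SCOUT keeps the running error rate below $\alpha$ with probability $1-\delta$. On a fixed instance, it uses $O(\sqrt{T\log(T/\delta)})$ more tests than an oracle that tests a fraction $p^\star>0$ of the patients. They give no lower bound, and they ask what is possible when $p^\star=0$.

Their constraint is unusual in that it bounds a realized count that is hidden from the learner. Such a count might occasionally be obtained, for example from an aggregate outcome report. We call a report of the number of mistakes so far an *audit*, and ask:

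> *How far can the number of excess tests be reduced by $k$ audits, and when should they be held?*

We answer this for two notions of safety. A *model-safe* algorithm is safe under every logistic label law. A *universally safe* algorithm is safe under every label law. In both cases, excess tests are counted on a logistic instance. The optimal exponents of $T$ are as follows, where $k=0$ is the original protocol.

| Instance and guarantee | Exponent | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
| $p^\star>0$, model-safe (Theorem 1) | $1/(k+2)$ | 1/2 | 1/3 | 1/4 | 1/5 |
| $p^\star>0$, universally safe (Theorem 2) | $2/(k+3)$ | 2/3 | 1/2 | 2/5 | 1/3 |
| $\alpha$ equal to the Bayes error, either notion (Theorem 3) | $1/(2-2^{-k-1})$ | 2/3 | 4/7 | 8/15 | 16/31 |

The first lower bound holds even for a learner that knows the instance, so the $\sqrt T$ barrier comes from the hidden mistakes. The first two rows give the value of trusting the model: $k$ audits with it are worth $2k+1$ audits without it. In particular, one audit recovers the rate of SCOUT with no modeling assumption behind the safety guarantee. The third row treats the boundary case of the question about $p^\star=0$.

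Our algorithms audit at fixed times and receive one integer per audit. Our lower bounds allow audits at adaptively chosen times that reveal every past label.

The mechanism is a difference between two prices. Mistake budget left unused at time $T$ costs a proportional number of tests. Saving or spending an amount $S$ of budget over $n$ rounds costs only about $S^2/n$. Before an audit, the learner must hold a reserve against the mistakes that it cannot see, and afterwards it can spend that reserve. One audit held $s$ rounds before the end therefore costs about $T/s+\sqrt s$, which is of order $T^{1/3}$ at $s=T^{2/3}$.

## 2 RELATED WORK

The closest work is Baharav et al. (2025). We use their protocol, safety constraint and baseline, which is a reject rule in the sense of Chow (1970). We also borrow their method of choosing the smallest threshold whose pessimistically estimated error meets a target.

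Another relevant line of work imposes running constraints on a quantity that the learner observes. Liu (2026) shows that a hard coverage constraint in online conformal prediction costs $\Theta(\log T)$ at a known horizon. Our identity (2) is the same Lagrangian decomposition as Theorem 1 of that paper. Gui, Barber and Ma (2026) study the cost of long-run coverage, and Ao et al. (2024) study average budget constraints in resource allocation. In our problem the constrained quantity is seen only $k$ times, and this determines the rate.

In revenue management, a related question is how often a fluid relaxation must be re-solved (Reiman and Wang, 2008; Jasin and Kumar, 2012; Li, Wang and Zhang, 2024). With finitely many request types, the known regret exponents decay geometrically in the number of solves. Li et al. place solves near both ends of the horizon, as one of our schedules does. Spreading an observed deviation over the remaining time at quadratic cost, with updates that accumulate near the end, is familiar from self-adjusting pricing (Jasin, 2014). These works limit updates while inventory remains visible. We limit information and allow the policy to change in every round.

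Finally, the exponent in Theorem 3 is that of bandits with $k+2$ batches, and we borrow the time grid from that literature (Perchet et al., 2016; Gao et al., 2019). Our monitor falls back to a safe action when a lower confidence bound on the budget runs out, as in conservative bandits (Wu et al., 2016).

## 3 PRELIMINARIES

**Notation.** Let $\mu(z)=1/(1+e^{-z})$ and $z^+=\max(z,0)$. Throughout,
$$T\ge3,\qquad \delta\le 1/T,\qquad L=\log(1/\delta)\ge\log T .$$
The positive constants $c,C,r_0$, and those implicit in $\asymp$, depend only on the instance $(d,\alpha,P,\theta^\star)$. They never depend on $T$, $\delta$ or $k$. The values of $c$ and $C$ may change from line to line.

### 3.1 Problem Definition

The pairs $(X_t,Y_t)$ are i.i.d., with $X_t\sim P$ in the unit ball of $\mathbb R^d$ and $Y_t\mid X_t\sim\mathrm{Ber}(\eta(X_t))$. The label law is *logistic* if $\eta(x)=\mu(x^\top\theta^\star)$ with $\|\theta^\star\|\le1$.

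On seeing $X_t$, the learner either tests ($Z_t=1$), in which case it observes $Y_t$ and makes no mistake, or predicts and receives no feedback ($Z_t=0$). Let $M_t$ be the number of mistakes through round $t$. For a given $\alpha\in(0,1/2)$, the *slack* is $S_t=\alpha t-M_t$. After any round $t$ the learner may request an audit, which returns $M_t$. At most $k$ audits are allowed.

**Definition 1.** An algorithm is *safe* under $(P,\eta)$ if $\mathbb P(S_t\ge0\text{ for all }t\le T)\ge1-\delta$. It is *model-safe* if this holds for all $P$ and all logistic $\eta$. It is *universally safe* if this holds for all $P$ and all $\eta$.

A *rule* $\pi$ maps contexts to $\{0,1,\text{test}\}$. Write $\mathrm{err}(\pi)$ and $\mathrm{test}(\pi)$ for its probabilities of erring and testing. Given its random seed and all past pairs, an algorithm applies some rule $\pi_t$ to $X_t$. Put
$$u_t=\mathrm{err}(\pi_t)-\alpha,\qquad N_t=M_t-\sum_{s\le t}\mathrm{err}(\pi_s).$$
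Then $N_t$ is a martingale, and
$$S_t=-\sum_{s\le t}u_s-N_t. \tag{1}$$

### 3.2 Baseline policy

We measure regret under the distributional assumption of Baharav et al.

**Assumption 1.** The label law is logistic with $\|\theta^\star\|=1$, and $P$ has a density bounded between two positive constants on the unit ball.

Define
$$V(x)=|x^\top\theta^\star|,\qquad e(x)=\mu(-V(x)),\qquad \Phi(\tau)=\mathbb E\big[e(X)\mathbf 1\{V(X)>\tau\}\big].$$
The Bayes error is $\beta^\star=\Phi(0)$. Let $\tau^\star=\min\{\tau\ge0:\Phi(\tau)\le\alpha\}$. The baseline $\pi^\star$ tests when $V\le\tau^\star$ and otherwise makes the Bayes prediction. With $p^\star=\mathrm{test}(\pi^\star)$,
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}Z_t-p^\star T .$$

Call the instance *regular* if $\alpha<\beta^\star$, or equivalently $p^\star>0$. In that case $0<\tau^\star<1$ and $\Phi(\tau^\star)=\alpha$. Call it *critical* if $\alpha=\beta^\star$.

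Some restriction on $\delta$ is needed for this regret to be meaningful. For constant $\delta$, a learner could skip all tests with probability $\delta/2$ and obtain negative linear regret on regular instances.

On a regular instance, set $\lambda=1/\mu(-\tau^\star)\in[2,4]$ and
$$\mathrm{gap}(\pi)=\mathrm{test}(\pi)-p^\star+\lambda(\mathrm{err}(\pi)-\alpha).$$
By (1),
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\mathrm{gap}(\pi_t)+\lambda\,\mathbb E S_T. \tag{2}$$
The next lemma shows that the gap is quadratic. Let $D=\{x:V(x)\ge(1+\tau^\star)/2\}$.

**Lemma 1.** *On a regular instance:*

*(a) Every rule satisfies* $\mathrm{gap}(\pi)\ge c\,(\mathrm{err}(\pi)-\alpha)^2+c\,\mathbb P(X\in D,\ \pi(X)\ne\pi^\star(X))$.

*(b) Suppose $\pi$ tests when $|x^\top\theta|\le\tau$, where $\tau\in[0,1]$, and otherwise uses a classifier that agrees with the Bayes classifier on $\{V\ge\tau^\star/2\}$. Then* $\mathrm{gap}(\pi)\le C\|\theta-\theta^\star\|^2+C(\mathrm{err}(\pi)-\alpha)^2$.

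The proof is in Appendix A.

### 3.3 Tools

We use three standard inequalities.

- **Azuma–Hoeffding.** If each increment of a martingale started at zero lies conditionally in an interval of length 1, then its absolute value reaches $x$ within $n$ steps with probability at most $2e^{-2x^2/n}$.
- **Uniform deviations** (Devroye, Györfi and Lugosi, 1996, Theorem 29.1). Suppose a class of $[0,1]$-valued functions induces at most $\mathcal N$ distinct vectors on any $n$ points. Then some empirical mean over $n$ i.i.d. points deviates from its expectation by more than $x$ with probability at most $8\mathcal Ne^{-nx^2/128}$.
- **Hardy's inequality** (Hardy, Littlewood and Pólya, 1952, Theorem 327). If $\varphi\ge0$ and $F(x)=\int_0^x\varphi$, then $\int_0^\infty (F(x)/x)^2dx\le4\int_0^\infty\varphi^2$.

## 4 ALGORITHM DESIGN

Our algorithm, LEDGER, saves slack for at least half of the horizon and then spends it over geometrically shrinking blocks. Its mode *trust* is model-safe, and its mode *verify* is universally safe. It needs no knowledge of $P$, $\theta^\star$ or $p^\star$.

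**Audit times.** The modes use the following parameters.

| Mode | Ratio $r$ | Early audits $k_1$ | Late audits $k_2$ |
|---|---|---|---|
| trust | $(T/L)^{1/(k+2)}$ | $0$ | $k$ |
| verify | $(T/L)^{2/(k+3)}$ | $\lfloor k/2\rfloor$ | $\lceil k/2\rceil$ |

Let $\ell=\log(16dT^2/\delta)$, so that $L\le\ell\le CL$, and let $h=\lceil Lr\rceil$. We assume $r\ge16$ and $32\ell/\alpha^2\le h<T/4$. These conditions hold once $r$ exceeds a constant depending only on $d$ and $\alpha$.

Early audits follow rounds $\lceil Lr^i\rceil$ for $2\le i\le k_1+1$. Late audits follow rounds $T-s_i$ for $i=k_2,\dots,1$, where
$$s_i=\lfloor Lr^{i+1}/2\rfloor\quad(i\ge1),\qquad s_0=0.$$
*Late block $i$* is $(T-s_i,\,T-s_{i-1}]$. Put $T_1=T-s_{k_2}\ge T/2$.

**Target error rates.** In mode trust, let $\sigma(t)=t$. In mode verify, let $\sigma(t)$ be the last audit time before round $t$, or $2h$ if there is none. Define
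$$\alpha_t=\begin{cases}\alpha-8\sqrt{\ell/\sigma(t)}, & 2h<t\le T_1,\\[2mm] \alpha+\dfrac{\big(S_{T-s_i}-7\sqrt{\ell s_i}\big)^+}{s_i-s_{i-1}}, & t\text{ in late block }i.\end{cases} \tag{3}$$
The condition on $h$ ensures that $\alpha_t\ge0$.

**Thresholds.** Let $\hat\theta_t$ maximize, over the unit ball, the logistic likelihood of the labels tested before round $t$. All predictions use the single classifier $f(x)=\mathbf 1\{x^\top\hat\theta_{h+1}>0\}$. The rule $\pi_{t,\tau}$ tests when $|x^\top\hat\theta_t|\le\tau$ and otherwise predicts $f(x)$. With $A_t=\sum_{s<t}Z_sX_sX_s^\top$, its estimated error and confidence width are
$$\hat E_t(\tau)=\frac1{t-1}\sum_{s<t}\mathbf 1\{|X_s^\top\hat\theta_t|>\tau\}\,\big|f(X_s)-\mu(X_s^\top\hat\theta_t)\big|,\qquad \varepsilon_t=\frac{6\sqrt{d\ell t}}{\lambda_{\min}(A_t)}+32\sqrt{\frac{d\ell}{t}} .$$
We set $\varepsilon_t=\infty$ if $A_t$ is singular.

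**The monitor.** Let $W_s=\mathbf 1\{Y_s\ne f(X_s)\}$. Because $f$ is frozen, every error of $f$ is either caught by a test or counted by the next audit. An audit at time $v$ therefore reveals
$$\hat\beta_v=\frac1{v-h}\sum_{h<s\le v}W_s=\frac1{v-h}\Big(M_v+\sum_{h<s\le v}Z_sW_s\Big),$$
whatever thresholds were used. At the end of round $t\ge2h$, let $v\le t$ be the latest audit time, or $2h$ if there is none. Compute
$$\hat S_t=S_v+(\alpha-\hat\beta_v)(t-v)+\sum_{v<s\le t}Z_sW_s,\qquad w_t=\sqrt{\ell(t-v)}+(t-v)\sqrt{2\ell/v}.$$
If $\hat S_t<w_t+1$, the monitor raises an *alarm* and all remaining patients are tested.

> **Algorithm 1 (LEDGER).** Input: $T,d,\alpha,\delta,k$ and the mode.
>
> 1. Test the first $2h$ patients.
> 2. In round $t>2h$, apply $\pi_{t,\tau_t}$, where $\tau_t$ is the smallest $\tau\in[0,1]$ with $\hat E_t(\tau)+\varepsilon_t\le\alpha_t$. If there is none, take $\tau_t=1$, which always tests.
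> 3. Audit at the scheduled times. In mode verify, also run the monitor.

**The variant for $p^\star=0$.** Take
$$r=(T/L)^{1/(2-2^{-k-1})},\qquad y_j=Lr^{2-2^{-j}},\qquad h=\lceil4\ell r/\alpha\rceil. \tag{4}$$
Then $y_0=Lr$, $y_{k+1}=T$ and $y_j=r\sqrt{Ly_{j-1}}$. The variant tests the first $2h$ patients and afterwards predicts with $f$. It audits after rounds $\lceil y_1\rceil,\dots,\lceil y_k\rceil$ and runs the monitor.

## 5 THEORETICAL ANALYSIS

### 5.1 Defining a good event

Let $\beta$ be the error probability of $f$. Define
$$\xi_t=\sum_{s<t}Z_s(Y_s-\eta(X_s))X_s,\qquad \bar A_t=\sum_{s<t}\int xx^\top\mathbf 1\{\pi_s\text{ tests }x\}\,P(dx).$$

**Definition 2.** The good event $G$ is the intersection of four events.

1. $G_1$: $|N_t-N_s|\le\sqrt{\ell(t-s)}$ for all $0\le s<t\le T$.
2. $G_2$: $|\sum_{s<i\le t}(W_i-\beta)|\le\sqrt{\ell(t-s)}$ for all $h\le s<t\le T$.
3. $G_3$: $\|\xi_t\|\le\sqrt{d\ell t}$ and $\|A_t-\bar A_t\|_{\rm op}\le2d\sqrt{\ell t}$ for all $t\le T$.
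4. $G_4$: for all $2\le t\le T$ and all $\theta,\theta',\tau$, the average of $\mathbf 1\{|x^\top\theta|>\tau\}\,|\mathbf 1\{x^\top\theta'>0\}-\eta(x)|$ over $X_1,\dots,X_{t-1}$ is within $32\sqrt{d\ell/t}$ of its expectation.

**Lemma 2.** *For every $(P,\eta)$, $\mathbb P(G)\ge1-\delta$. If $\eta$ is logistic, then on $G$, for all $t>h$ and $\tau\in[0,1]$,*
$$\|\hat\theta_t-\theta^\star\|\le\varepsilon_t,\qquad|\hat E_t(\tau)-\mathrm{err}(\pi_{t,\tau})|\le\varepsilon_t .$$

The proof is in Appendix B.

### 5.2 Safety Analysis

The monitor alone guarantees safety. When the model is correct, the targets (3) keep enough slack that the monitor stays silent.

**Lemma 3.** *Mode verify and the variant (4) are universally safe.*

**Lemma 4.** *Let $\eta$ be logistic and let $G$ hold. In modes trust and verify,*
$$S_t\ge7t\sqrt{\ell/\sigma(t)}\quad(2h<t\le T_1),\qquad S_t\ge6\sqrt{\ell s_i}\quad(t\text{ in late block }i),$$
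*and no alarm is raised. In particular, mode trust is model-safe.*

Both lemmas are proved in Appendix C.

Conversely, every safe algorithm must arrive at its audits holding a reserve. For this statement, and for all lower bounds, we allow an audit to reveal every past label. Denote the possibly random audit times by
$$0=t_0\le t_1\le\dots\le t_k\le t_{k+1}=T,$$
with unused audits placed at $T$. Put $\Delta_j=t_j-t_{j-1}$. Let $K_t$ count the rounds $s\le t$ with $X_s\in D$ and $\pi_s(X_s)\ne\pi^\star(X_s)$.

**Lemma 5.** *Fix a regular instance, and let $L\ge C$ and $k\le L$. There is a constant $c_1>0$ such that, with probability at least $3/4$, the following holds for all $j$ with $\Delta_j\ge L$.*

*(a) If the algorithm is safe on this instance, then* $S_{t_j}\ge c_1\sqrt{L\Delta_j}$.

*(b) If it is universally safe, then* $S_{t_j}\ge c_1\sqrt{L\Delta_j(1+\Delta_j/I_j)}$, *where* $I_j=L+t_{j-1}+K_{t_j}$.

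The proof is in Appendix E.

### 5.3 Regret Analysis

For a fixed instance satisfying Assumption 1, let $\mathcal R_k^{\rm mod}$ be the infimum of $\mathrm{Regret}(T)$ over model-safe algorithms with $k$ audits. Define $\mathcal R_k^{\rm uni}$ in the same way for universally safe algorithms.

**Theorem 1.** *On every regular instance, for all $k\ge0$ with $(T/L)^{1/(k+2)}\ge r_0$,*
$$\mathcal R_k^{\rm mod}\asymp(k+2)\,L\,(T/L)^{1/(k+2)} .$$
*Mode trust attains the upper bound. The lower bound holds for every algorithm that is safe on this one instance.*

**Theorem 2.** *On every regular instance, for all $k\ge0$ with $(T/L)^{2/(k+3)}\ge r_0$,*
$$\mathcal R_k^{\rm uni}\asymp(k+2)\,L\,(T/L)^{2/(k+3)} .$$
*Mode verify attains the upper bound.*

Both theorems allow $k$ up to a constant multiple of $\log(T/L)$. At that point the regret is of order $L\log(T/L)$.

**Theorem 3.** *On every critical instance, for all $0\le k\le\log_2\log(T/L)-C$,*
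$$\mathcal R_k^{\rm mod}\asymp\mathcal R_k^{\rm uni}\asymp L\,(T/L)^{1/(2-2^{-k-1})} .$$
*The variant (4) satisfies the upper bound on every instance with $p^\star=0$.*

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

For the lower bounds in Theorems 1 and 2, Hardy's inequality converts the reserves of Lemma 5 into a sum of ratios whose product is fixed. In Theorem 1, these are ratios of the remaining time $T-t$ at successive audits. In Theorem 2, the reserves are larger and are costly both to build and to spend, so the relevant ratios are those of the odds $t/(T-t)$. The odds traverse twice as many scales, which explains the doubling of the number of audits.

## 6 DISCUSSION

The dependence of SCOUT's bound on $T$ and $\delta$ cannot be improved in its own feedback model when $\delta\le1/T$. A small amount of aggregate feedback improves it polynomially. Late audits release reserves, while early audits are needed only to check the model. Revealing all past labels at an audit improves on revealing their mistake count by at most a constant factor.

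Our results have several limits. We have not optimized the dependence on $d$ or the other instance parameters. The schedules require a known horizon and exact, immediate audits. Critical instances use a separate variant, and we do not claim that one algorithm is optimal in all three settings at once. Delayed or noisy audits, and the transition between Theorems 1 and 3 as $p^\star\to0$, remain open.

# Appendix

## A Baseline policy

On $[-1,1]$ we have $\mu\in[1/4,3/4]$ and $\mu'\in[1/6,1/4]$. Under Assumption 1, the density of $X^\top v$ is bounded above uniformly over unit vectors $v$. The density of $V(X)$ is bounded away from zero on $[0,(1+\tau^\star)/2]$.

**Proof of Lemma 1.** Let $q(x)$ be the probability that $\pi$ errs at $x$, and put
$$g(x)=\mathbf 1\{\pi\text{ tests }x\}+\lambda q(x)-\min\{1,\lambda e(x)\}\in[0,4].$$
For $\pi=\pi^\star$ this function vanishes. Hence $\mathbb E\min\{1,\lambda e(X)\}=p^\star+\lambda\alpha$, and $\mathrm{gap}(\pi)=\mathbb Eg(X)$ for every $\pi$.

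(a) Suppose $\pi(x)\ne\pi^\star(x)$. There are three cases.

- If only $\pi^\star$ tests, then $g\ge\lambda e-1\ge0$.
- If only $\pi$ tests, then $g=1-\lambda e\ge0$.
- If they predict opposite labels, then $g=\lambda(1-2e)\ge1-\lambda e\ge0$.

In each case,
$$g(x)\ge\lambda|e(x)-\mu(-\tau^\star)|\ge|V(x)-\tau^\star|/3 .$$
On $D$ this is at least a positive constant, which gives the second term of (a).

Let $b=\mathbb P(\pi(X)\ne\pi^\star(X))$. Since $V$ has bounded density, at least half of this mass has $|V-\tau^\star|\ge cb$. Thus $\mathrm{gap}(\pi)\ge cb^2$. As $|\mathrm{err}(\pi)-\alpha|\le b$, averaging the two bounds proves (a).

(b) Let $\rho=\|\theta-\theta^\star\|$ and $u=\mathrm{err}(\pi)-\alpha$. Monotonicity and the lower bound on the density give $|\Phi(v)-\alpha|\ge c|v-\tau^\star|$ on $[0,1]$.

If $\tau+\rho<\tau^\star$, then $\pi$ predicts on $\{V>\tau+\rho\}$, so $\mathrm{err}(\pi)\ge\Phi(\tau+\rho)$. If $\tau-\rho>\tau^\star$, then $\pi$ predicts only within $\{V>\tau-\rho\}$, where it uses the Bayes label, so $\mathrm{err}(\pi)\le\Phi(\tau-\rho)$. In all cases,
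$$\kappa:=|\tau-\tau^\star|+\rho\le2\rho+C|u|.$$

If $\kappa>\tau^\star/2$, then $\mathrm{gap}(\pi)\le4\le C\kappa^2$. Otherwise $\pi$ and $\pi^\star$ differ only within $\{|V-\tau^\star|\le\kappa\}$. Where they differ, one tests and the other makes the Bayes prediction, so $g=\lambda|e-\mu(-\tau^\star)|\le\kappa$. This set has probability at most $C\kappa$, and again $\mathrm{gap}(\pi)\le C\kappa^2$. ∎

## B Good event proof

**Proof of Lemma 2.** Apply Azuma–Hoeffding to each interval in $G_1$ and $G_2$, conditioning on the first $h$ rounds for $G_2$. Apply it also to each coordinate of $\xi_t$ and each entry of $(A_t-\bar A_t)/2$. The total failure probability of $G_1,G_2,G_3$ is at most
$$2(2T^2+dT+d^2T)e^{-2\ell}\le\delta/2.$$

On $t-1$ given points, a function in $G_4$ is determined by three halfspaces. By Sauer's lemma, the class induces at most $t^{3(d+1)}\le T^{6d}$ vectors. Hence $G_4$ fails with probability at most $8T\cdot T^{6d}e^{-4d\ell}\le8Te^{-\ell}\le\delta/2$.

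Now let $\eta$ be logistic, and let $\mathcal L$ be the negative log-likelihood at time $t$. On the unit ball $\nabla^2\mathcal L\succeq A_t/6$, and $\nabla\mathcal L(\theta^\star)=-\xi_t$. Constrained optimality gives $\nabla\mathcal L(\hat\theta_t)^\top(\hat\theta_t-\theta^\star)\le0$. Therefore
$$\tfrac16\lambda_{\min}(A_t)\|\hat\theta_t-\theta^\star\|^2\le\xi_t^\top(\hat\theta_t-\theta^\star).$$
On $G_3$, the distance $\|\hat\theta_t-\theta^\star\|$ is thus at most the first term of $\varepsilon_t$. Replacing $\mu(X_s^\top\hat\theta_t)$ by $\eta(X_s)$ changes $\hat E_t(\tau)$ by at most this distance. By $G_4$, the resulting average is within the second term of $\varepsilon_t$ of $\mathrm{err}(\pi_{t,\tau})$. ∎

## C Safety analysis

**Proof of Lemma 3.** We have
$$\hat S_t-S_t=\sum_{v<s\le t}(W_s-\beta)+(\beta-\hat\beta_v)(t-v).$$
Since $v-h\ge v/2$, the event $G_2$ implies $|\hat S_t-S_t|\le w_t$.

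The first $2h$ rounds have no mistakes. If no alarm has been raised by the end of round $t\ge2h$, then $S_t\ge1$, and so $S_{t+1}\ge0$. After an alarm, the slack only increases. Thus the run is safe on $G_2$, for every $(P,\eta)$. ∎

The same estimate shows that, on $G_2$, no alarm is raised at a time when $S_t\ge2w_t+1$. We will use two bounds on $w_t$:
$$w_t\le2t\sqrt{\ell/v}\quad\text{always},\qquad w_t\le\tfrac52\sqrt{\ell(t-v)}\quad\text{if }v\ge T/2. \tag{5}$$
The first follows from $\sqrt{v(t-v)}\le t/2$, and the second from $t-v\le v$.

**Proof of Lemma 4.** By Lemma 2, $\mathrm{err}(\pi_t)\le\alpha_t$ for all $t>2h$. This includes rounds in which everything is tested, because $\alpha_t\ge0$.

Let $2h<t\le T_1$. The function $\sigma$ is nondecreasing and $\alpha\ge8\sqrt{\ell/(2h)}$. Hence $-u_s\ge8\sqrt{\ell/\sigma(t)}$ for every $s\le t$. By (1), $G_1$ and $\sigma(t)\le t$,
$$S_t\ge8t\sqrt{\ell/\sigma(t)}-\sqrt{\ell t}\ge7t\sqrt{\ell/\sigma(t)} .$$
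In particular, $S_{T_1}\ge7\sqrt{\ell T_1}\ge7\sqrt{\ell s_{k_2}}$.

Suppose that late block $i$ starts with $S_{T-s_i}\ge7\sqrt{\ell s_i}$. By (3), every partial sum of the $u_t$ in this block is at most $S_{T-s_i}-7\sqrt{\ell s_i}$. By $G_1$, throughout the block,
$$S_t\ge6\sqrt{\ell s_i}\ge7\sqrt{\ell s_{i-1}}.$$
The claim for all late blocks follows by induction.

These bounds and (5) give $S_t\ge2w_t+1$ for $t>2h$. At $t=2h$ we have $w_t=0$ and $S_t=2h\alpha\ge1$. So no alarm is raised. ∎

## D Regret analysis

### D.1 Upper bounds in Theorems 1 and 2

Work on $G$, with $r\ge r_0$ sufficiently large. By Lemma 4, there is no alarm.

**Step 1: estimation error.** For $s\le T_1$ we have $\mathrm{err}(\pi_s)\le\alpha$. Since $\mathrm{gap}(\pi_s)\ge0$, it follows that $\mathrm{test}(\pi_s)\ge p^\star$.

For a small constant $c$ and every unit vector $v$, we have $\mathbb P(|X^\top v|\le c)\le p^\star/2$. Each round $s\le T_1$ therefore contributes at least $(c^2p^\star/2)I$ to $\bar A_t$ for $t>s$. Using $T_1\ge T/2$, $G_3$ and $h/\ell\ge cr$, we obtain
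$$\lambda_{\min}(A_t)\ge ct,\qquad\varepsilon_t\le C\sqrt{L/t}\le C/\sqrt r\qquad(t>h). \tag{6}$$
In particular $\hat\theta_t\ne0$, and $f$ agrees with the Bayes classifier on $\{V\ge\tau^\star/2\}$.

**Step 2: tracking the target.** Let $\gamma=\beta^\star-\alpha>0$. We claim that for $t>2h$,
$$\min\{\alpha_t-\alpha-2\varepsilon_t,\ \gamma\}\le u_t\le\alpha_t-\alpha. \tag{7}$$
The upper bound was shown in Appendix C. For the lower bound there are three cases.

- If no threshold is feasible, then $\alpha_t<\varepsilon_t$, because $\hat E_t(1)=0$. So $\mathrm{err}(\pi_t)=0\ge\alpha_t-2\varepsilon_t$.
- If $\tau_t=0$, then $\mathrm{err}(\pi_t)=\beta\ge\beta^\star$.
- Otherwise every $\tau<\tau_t$ is infeasible, so $\mathrm{err}(\pi_{t,\tau})>\alpha_t-2\varepsilon_t$. Let $\tau\uparrow\tau_t$ and use the fact that $X^\top\hat\theta_t$ has a density.

Lemma 1(b), (6) and (7) now give
$$\mathrm{gap}(\pi_t)\le C(\alpha_t-\alpha)^2+CL/t. \tag{8}$$
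The terms $L/t$ for $t>2h$ sum to at most $L\log(T/L)\le(k+2)L\log r$. The first $2h$ rounds contribute at most $CLr$ to the total gap.

**Step 3: the saving phase.** We show that
$$\sum_{2h<t\le T_1}(\alpha_t-\alpha)^2\le C(k+2)Lr,\qquad S_{T_1}\le C_1Lr^{1+k_2/2} \tag{9}$$
for a constant $C_1$. By (1), (6) and (7),
$$S_{T_1}\le2h+\sqrt{\ell T}+C\sum_{2h<t\le T_1}\sqrt{L/\sigma(t)} .$$

In mode trust, $\sigma(t)=t$ and $\sqrt{LT}=Lr^{1+k/2}$, so (9) follows.

In mode verify, the early audits divide $(2h,T_1]$ into pieces $i=1,\dots,k_1+1$. On piece $i$ we have $\sigma(t)\ge Lr^i$. Its length is at most $2Lr^{i+1}$, where for the last piece we use $T\le Lr^{k_1+2}$. Each piece thus contributes at most $CLr$ to the first sum in (9). Moreover,
$$\sum_{2h<t\le T_1}\sqrt{L/\sigma(t)}\le\sum_{i=1}^{k_1}2Lr^{1+i/2}+Tr^{-(k_1+1)/2}\le CLr^{1+k_2/2},$$
because $T=Lr^{(k_1+k_2+3)/2}$ and $k_1\le k_2$. The terms $2h$ and $\sqrt{\ell T}$ satisfy the same bound. This proves (9).

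**Step 4: the spending phase.** We prove $S_{T-s_i}\le C_1Lr^{1+i/2}$ by downward induction on $i$. The case $i=k_2$ is (9).

Assume the bound for some $i\ge1$. Late block $i$ has length at least $Lr^{i+1}/4$. Hence, in this block,
$$0\le\alpha_t-\alpha\le4C_1r^{-i/2}\le\gamma,\qquad\sum_t(\alpha_t-\alpha)^2\le4C_1^2Lr .$$
By (7), $u_t\ge\alpha_t-\alpha-2\varepsilon_t$ there. Summing over the block and using $t\ge T/2$,
$$S_{T-s_{i-1}}\le8\sqrt{\ell s_i}+Cs_i\sqrt{L/T}\le C_2Lr^{1+(i-1)/2}.$$
The constant $C_2$ does not depend on $C_1$. Choosing $C_1\ge C_2$, and then $r_0$ large, closes the induction. In particular, $S_T\le C_1Lr$.

Together with (8), these estimates give
$$\sum_t\mathrm{gap}(\pi_t)+\lambda S_T\le C(k+2)Lr\quad\text{on }G.$$
The left side is always at most $8T$, and $\mathbb P(G^c)\le1/T$. Identity (2) completes the proof. ∎

### D.2 Upper bound in Theorem 3

Use the parameters (4). Since $r\ge\sqrt{T/L}$, the condition on $k$ makes $r^{2^{-k-2}}$ as large a constant as we wish. In particular, $2h<y_1$.

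Work on $G$. All of the first $h$ patients are tested, so the argument for (6) gives $\rho:=\|\hat\theta_{h+1}-\theta^\star\|\le C/\sqrt r$. The classifier $f$ differs from the Bayes classifier only within $\{V\le\rho\}$, where its excess error probability is at most $\rho$. Thus $\beta-\beta^\star\le C/r$. Since $\beta^\star\le\alpha$,
$$(\beta-\alpha)^+T\le CT/r=CLr\cdot r^{-2^{-k-1}}\le\ell r .$$
Also $\sqrt{\ell T}\le\ell r$. By $G_2$, for every $t\ge2h$,
$$S_t\ge\alpha t-\sum_{2h<s\le t}W_s\ge2h\alpha-2\ell r\ge6\ell r.$$

If $j$ audits have been held by the end of round $t$, then $v\ge y_j$ and $t\le y_{j+1}$. By (5), $w_t\le2y_{j+1}\sqrt{\ell/y_j}\le2\ell r$. So no alarm is raised on $G$, and
$$\mathrm{Regret}(T)\le2h+\delta T\le CLr. \qquad∎$$

## E Lower bounds

In this appendix, audits reveal all past labels, and *block $j$* means $(t_{j-1},t_j]$. The learner's actions depend only on its seed, the contexts and the revealed labels. Conditionally on its observations, the unrevealed labels are therefore independent with laws $\mathrm{Ber}(\eta(X_t))$.

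The hypotheses of each theorem imply that $k\le\log T\le L$ and that $L$ exceeds any required constant.

### E.1 Change of measure

**Lemma 6.** *Let $\eta,\eta'$ take values in $[1/8,7/8]$, agree outside a set $B$, and differ by at most $\varepsilon\le\frac18\sqrt{L/J}$. Let $\mathbb P,\mathbb P'$ be the corresponding laws for the same $P$. Let $E$ be an event determined by the learner's observations up to a stopping time. Suppose that, on $E$, at most $J$ labels with contexts in $B$ have been revealed by that time. If $\mathbb P'(E)\le2\delta$, then $\mathbb P(E)\le2\delta^{1/4}$.*

*Proof.* Reveal labels one at a time. Let $\Lambda$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ of the observations, and let $I$ count the revealed labels with contexts in $B$.

Only these labels change $\Lambda$. Under $\mathbb P'$, each multiplies $\Lambda^2$ by a factor with conditional mean
$$1+\frac{(\eta-\eta')^2}{\eta'(1-\eta')}\le e^{10\varepsilon^2}.$$
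So $\Lambda^2e^{-10\varepsilon^2I}$ is a supermartingale. Optional stopping and Cauchy–Schwarz give
$$\mathbb P(E)^2\le\mathbb P'(E)\,\mathbb E'[\Lambda^2\mathbf 1_E]\le2\delta e^{10\varepsilon^2J}\le2\delta^{1/2}. \qquad∎$$

### E.2 Proof of Lemma 5

Fix $j$. Let $\mathcal G$ consist of the learner's observations at the end of round $t_j$, before audit $j$ is answered. Let $n$ be the number of untested rounds in block $j$. Given $\mathcal G$, their mistake indicators are independent, with means $q_t\in[1/4,3/4]$. Put
$$\bar S=\mathbb E[S_{t_j}\mid\mathcal G]=S_{t_{j-1}}+\alpha\Delta_j-\sum_tq_t .$$

**Part (a).** Suppose $\Delta_j\ge L$. If $n\le\alpha\Delta_j/2$, then on a safe run
$$S_{t_j}\ge\alpha\Delta_j/2\ge(\alpha/2)\sqrt{L\Delta_j}.$$

Suppose instead that $n>\alpha\Delta_j/2$, and put $x=\sqrt{\alpha Ln}/16$. Then $x\le n/8$, and $x^2\ge n$ because $L$ is large. Let $\omega$ be the conditional probability that the mistakes in the block exceed their mean by more than $x$.

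To bound $\omega$ from below, raise every $q_t$ by $2x/n$. By Hoeffding's inequality, the event then has probability at least $1/2$. The relative entropy of the new law with respect to the old is at most $n(2x/n)^2/(3/16)\le22x^2/n$. The data processing inequality gives $\frac12\log(1/\omega)-\log2\le22x^2/n$. Hence
$$\omega\ge\tfrac14e^{-44x^2/n}\ge\tfrac14\delta^{1/2}.$$

On the $\mathcal G$-measurable event $\{\Delta_j\ge L,\ n>\alpha\Delta_j/2,\ \bar S\le x\}$, safety is violated with conditional probability at least $\omega$. This event therefore has probability at most $4\delta^{1/2}$.

If instead $\bar S>x$, Hoeffding's inequality gives $S_{t_j}\ge x/2\ge c\sqrt{L\Delta_j}$, except with conditional probability $2e^{-cL}$. A union bound over $j$ shows that (a) fails with probability at most $CLe^{-cL}$.

**Part (b).** Let $\nu=P(D)>0$. Fix $J\in\{L,2L,4L,\dots\}$ with $J\le6T$, and put
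$$\varepsilon=\tfrac18\sqrt{L/J},\qquad z=\nu\varepsilon\Delta_j/8 .$$
Let $\eta'$ equal $\eta$ outside $D$. On $D$, define it so that the error probability of $\pi^\star$ rises from $e(x)$ to $e(x)+\varepsilon$. Let $E$ be the $\mathcal G$-measurable event on which
$$I_j\le J,\qquad\Delta_j\ge8J/\nu,\qquad\#\{t\text{ in block }j:X_t\in D\}\ge\nu\Delta_j/2,\qquad\bar S\le z .$$
Here $\bar S$, $D$ and $\pi^\star$ are always computed from $\eta$.

On $E$, at most $J$ of the decisions on $D$ differ from those of $\pi^\star$. Under $\eta'$, the conditional mean of $S_{t_j}$ is therefore at most
$$\bar S-\varepsilon(\nu\Delta_j/2-2J)\le-z .$$
Whenever $\Delta_j\ge8J/\nu$, we have $z^2/\Delta_j\ge\nu L/512$. So on $E$, Hoeffding's inequality gives $S_{t_j}<0$ with conditional $\mathbb P'$-probability at least $1/2$. Universal safety implies $\mathbb P'(E)\le2\delta$.

Every test on $D$ is counted by $K_{t_j}$. On $E$, the learner has thus seen at most $t_{j-1}+K_{t_j}\le J$ labels from $D$. Lemma 6 gives $\mathbb P(E)\le2\delta^{1/4}$.

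Under $\eta$, we exclude two further events.

- The event $\{\Delta_j\ge8J/\nu,\ \bar S>z,\ S_{t_j}<z/2\}$ has probability at most $2e^{-cL}$, by Hoeffding's inequality.
- Contexts after the stopping time $t_{j-1}$ are i.i.d. The probability that, for some $m\ge L$, fewer than $\nu m/2$ of the next $m$ lie in $D$ is at most $\sum_{m\ge L}2e^{-\nu^2m/2}\le Ce^{-cL}$.

There are at most $CL^2$ pairs $(j,J)$. With probability at least $1-CL^2e^{-cL}\ge3/4$, none of these events occurs for any pair, and (a) holds.

For each $j$, now take the smallest grid value $J\ge I_j$. Then $J\le2I_j\le6T$. If $\Delta_j\ge8J/\nu$, we have
$$S_{t_j}\ge z/2\ge c\Delta_j\sqrt{L/I_j},$$
which together with (a) gives (b). Otherwise $\Delta_j/I_j\le16/\nu$, and (b) follows from (a) after decreasing $c_1$. ∎

### E.3 Lower bounds in Theorems 1 and 2

**Step 1: reduction to a single run.** We have $S_T\ge-T$ and $\mathbb P(S_T<0)\le1/T$. Identity (2) and Lemma 1(a) therefore give
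$$\mathrm{Regret}(T)\ge c\,\mathbb E\Big[\sum_tu_t^2+K_T+S_T^+\Big]-4. \tag{10}$$

Except with probability $CLe^{-cL}$, for all $t$ and $j$,
$$|N_t|\le\tfrac{c_1}2\sqrt{Lt},\qquad|N_T-N_{t_j}|\le\tfrac{c_1}2\sqrt{L(T-t_j)}. \tag{11}$$
For the first bound, apply the maximal inequality on each dyadic range of $t$. For the second, condition on the full history at the stopping time $t_j$.

Thus, with probability at least $1/2$, the run is safe and satisfies both (11) and the relevant conclusion of Lemma 5. Fix such a run, and put
$$H=L+K_T+S_T,\qquad\mathcal E=\sum_tu_t^2+2H .$$
We will show that
$$\mathcal E\ge c(k+2)L(r-4), \tag{12}$$
where $r=(T/L)^{1/(k+2)}$ for Theorem 1 and $r=(T/L)^{2/(k+3)}$ for Theorem 2. The bracket in (10) is always nonnegative, and on our run it is at least $\mathcal E/2-L$. So (12) proves both lower bounds when $r\ge r_0$.

**Step 2: the cost of building and spending reserves.** Define
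$$a_j=H+t_j,\qquad b_j=H+T-t_j,\qquad U=a_j+b_j=T+2H.$$
Let $\varphi$ equal $1$ on $[0,H)$ and on $[U-H,U]$. Let it equal $|u_t|$ on $[H+t-1,H+t)$ for each $t\le T$, and vanish elsewhere. Then $\int\varphi^2=\mathcal E$. Put
$$F(x)=\int_0^x\varphi,\qquad\tilde F(x)=\int_{U-x}^U\varphi.$$
Apply (1) forward from time $0$ and backward from time $T$. With (11) and $S_T\le H$, this gives
$$S_{t_j}\le F(a_j)+\tfrac{c_1}2\sqrt{La_j},\qquad S_{t_j}\le\tilde F(b_j)+\tfrac{c_1}2\sqrt{Lb_j}. \tag{13}$$

Call a family of positive numbers $x_i$ *separated* if any two differ by a factor of at least 2. The intervals $[x_i,2x_i)$ are then disjoint. Since $F$ is nondecreasing, Hardy's inequality gives
$$\sum_i\frac{F(x_i)^2}{x_i}\le2\sum_i\int_{x_i}^{2x_i}\frac{F(x)^2}{x^2}\,dx\le8\mathcal E. \tag{14}$$
The same holds for $\tilde F$.

**Step 3: Theorem 1.** For $1\le j\le k+1$, let
$$r_j=b_{j-1}/b_j=1+\Delta_j/b_j.$$
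Call $j$ *large* if $r_j\ge4$. For large $j$ we have $\Delta_j\ge L$, so Lemma 5(a) gives $S_{t_j}\ge c_1\sqrt{Lb_j(r_j-1)}$. By (13),
$$\tilde F(b_j)^2/b_j\ge\tfrac14c_1^2L(r_j-1).$$
The numbers $b_j$ with $j$ large are separated. Hence (14) gives
$$C\mathcal E\ge L\sum_{j\le k+1}(r_j-4),$$
where the remaining indices can be included because their terms are negative.

Put $r_{k+2}=H/L$, so that $\mathcal E\ge Lr_{k+2}$. The product telescopes:
$$\prod_{j=1}^{k+2}r_j=\frac{T+H}{H}\cdot\frac HL\ge\frac TL=r^{k+2}.$$
By the inequality of arithmetic and geometric means, $\sum_{j\le k+2}r_j\ge(k+2)r$. This proves (12).

**Step 4: Theorem 2.** For $1\le j\le k+1$, now let
$$r_j=\frac{a_j/b_j}{a_{j-1}/b_{j-1}}=\Big(1+\frac{\Delta_j}{a_{j-1}}\Big)\Big(1+\frac{\Delta_j}{b_j}\Big)=1+\frac{\Delta_jU}{a_{j-1}b_j}.$$
Again call $j$ large if $r_j\ge4$. Since $a_{j-1},b_j\ge L$, a large index has $\Delta_j\ge L$. Also $I_j\le a_{j-1}$. With $x_j=\min(a_j,b_j)$, Lemma 5(b) gives
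$$S_{t_j}^2\ge c_1^2L\Delta_j\frac{a_j}{a_{j-1}}=c_1^2L(r_j-1)\frac{a_jb_j}U\ge\tfrac12c_1^2L(r_j-1)x_j .$$
Let $F_j=F$ if $a_j\le b_j$, and $F_j=\tilde F$ otherwise. By (13), for large $j$,
$$F_j(x_j)^2/x_j\ge\tfrac18c_1^2L(r_j-1).$$

If $j<j'$ are large, then $a_{j'}/b_{j'}\ge4a_j/b_j$. If both indices have $a\le b$, then $b_{j'}\ge U/2\ge b_j/2$, so $a_{j'}\ge2a_j$. If both have $a>b$, then $a_{j'}\le U\le2a_j$, so $b_{j'}\le b_j/2$. The $x_j$ are thus separated within each of the two groups. Applying (14) to both gives
$$C\mathcal E\ge L\sum_{j\le k+1}(r_j-4).$$

Put $r_{k+2}=r_{k+3}=H/L$, so that $\mathcal E\ge L(r_{k+2}+r_{k+3})$. This time,
$$\prod_{j=1}^{k+3}r_j=\Big(\frac{T+H}{H}\Big)^2\Big(\frac HL\Big)^2\ge\Big(\frac TL\Big)^2=r^{k+3}.$$
Hence $\sum_{j\le k+3}r_j\ge(k+3)r$, which proves (12). ∎

### E.4 Lower bound in Theorem 3

Since $\mathcal R_k^{\rm uni}\ge\mathcal R_k^{\rm mod}$, it suffices to consider a model-safe algorithm. Let $Q_t=\sum_{s\le t}Z_s$. As $p^\star=0$, the regret is $\mathbb EQ_T$.

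For $0<\varepsilon\le1/8$, let $\theta_\varepsilon=(1-\varepsilon)\theta^\star$. Its label law is within $\varepsilon$ of $\eta$. Its Bayes error is at least $\alpha+\gamma'\varepsilon$, where $\gamma'=\mathbb EV(X)/6\in(0,1)$.

Under $\theta_\varepsilon$, every rule either tests or errs with probability at least this Bayes error. For fixed $t$, Azuma–Hoeffding gives
$$M_t+Q_t\ge(\alpha+\gamma'\varepsilon)t-\sqrt{Lt}$$
with probability at least $1-\delta$. Combining this with safety, we get
$$Q_t\ge\gamma'\varepsilon t-\sqrt{LT}\quad\text{with probability at least }1-2\delta\text{ under }\theta_\varepsilon. \tag{15}$$

Take $r$ and $y_j$ from (4), and set
$$R=\gamma'Lr/50,\qquad n_j=\lfloor y_j\rfloor,\qquad\epsilon_j=\tfrac18\sqrt{L/(2y_{j-1})}.$$
Then $\gamma'\epsilon_jn_j\ge\gamma'Lr/24$ for $1\le j\le k+1$. The condition on $k$ gives $\sqrt{LT}=Lr\cdot r^{-2^{-k-2}}\le R$. By (15), the event $\{Q_{n_j}\le R\}$ has probability at most $2\delta$ under $\theta_{\epsilon_j}$.

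Let $E_j$ be the event that $Q_{n_j}\le R$ and no audit time lies in $[n_{j-1},n_j)$. It is determined at the end of round $n_j$, before any audit there. On $E_j$, at most $n_{j-1}+R\le2y_{j-1}$ labels have been revealed by then. Lemma 6, with $B$ the whole ball, gives $\mathbb P(E_j)\le2\delta^{1/4}$.

The $k+1$ intervals $[n_{j-1},n_j)$ are disjoint, so one of them contains no audit. Therefore
$$\mathbb P(Q_T\le R)\le\sum_{j=1}^{k+1}\mathbb P(E_j)\le2(k+1)\delta^{1/4}\le\tfrac12,$$
and $\mathrm{Regret}(T)\ge R/2\ge cLr$. ∎

**Remark.** This is the only lower bound that uses safety for logistic parameters of norm less than one. The proof needs only parameters within distance $\varepsilon$ of $\theta^\star$ whose Bayes error is at least $\alpha+\gamma'\varepsilon$, for all small $\varepsilon$. It therefore also applies when $\|\theta^\star\|=1$ is known, provided the Bayes error has nonzero gradient along the unit sphere at $\theta^\star$.
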